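# Convergence to a saddle point of composite nonsmooth problems by an exact trust region method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the trust region method for minimizing $f(x)+h(c(x))$ in which $f$ and $c$ are replaced by their second-order Taylor polynomials and the resulting model is minimized globally. On smooth problems this method cannot converge to a strict saddle point. It is shown that, for every nondifferentiable convex $h$, it does so on a problem with polynomial $f$ and $c$ in two variables, from an open set of initial points and radii, for all values of the usual parameters. Three characterizations are then given. A semialgebraic convex $h$ excludes this behavior for all smooth $f$ and $c$ if and only if it is twice differentiable with an upper semicontinuous Hessian. For polyhedral $h$, a nondegenerate strict saddle can be made to attract the method, by changing terms of order three and higher, if and only if an explicit condition holds on a face of the critical cone. Finally, if $h$ is nondifferentiable and unsuccessful steps are rejected, a monotone rule that enlarges the radius from $\delta$ to $\omega(\delta)$ excludes saddle limits on all such problems if and only if $\omega$ is bounded away from zero.

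**Key words.** nonsmooth optimization; trust-region method; second-order optimality; strict saddle point; strict complementarity

## 1 Introduction

Trust region methods are valued for their ability to leave saddle points. If the objective function is smooth and its second-order Taylor model is minimized in the trust region, the limit of the iterates has a positive semidefinite Hessian [11, 4].

We consider the composite problem

$$\text{minimize } F(x)=f(x)+h(c(x)),\quad x\in\mathbb R^n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and $h:\mathbb R^m\to\mathbb R$ is convex. First-order convergence of trust region methods for (1) goes back to Fletcher [6]. Yamashita [15] proved second-order convergence, using a model in which both $f$ and $c$ are expanded to second order. He reduces this model by a Cauchy step and a projected eigenvector step. His theorem assumes three regularity conditions at the limit: local linearity, nondegeneracy and strict complementarity.

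These conditions enter his proof through the construction of the eigenvector step. The model itself has an error of third order without any of them. It is therefore natural to ask whether they are only the price of an inexpensive step. *If the model is minimized exactly, does the trust region method avoid saddle points?*

In this paper it is shown that the answer is negative, and that none of the three conditions can be dropped. We then determine which semialgebraic functions $h$, which nondegenerate saddles of polyhedral problems, and which of a family of radius updates permit the failure (Corollary 14 and Theorem 15). The cause is the radius update. The iterates follow a valley in which the model predicts a decrease that does not exist. This keeps the radius too small for the model to see the real decrease behind the saddle.

Convergence to saddles is known for barrier methods [7], for projected gradient methods [13], and for first-order methods on weakly convex functions [5]. The quadratic parts of our examples resemble those in [13, 5], but those methods never minimize a nonconvex second-order model of the whole problem. For smooth problems, Rieussec and Bastin [14] study the effect of the radius rule on second-order convergence; the saddle limits they discuss are caused by inexact model Hessians. Cartis, Gould and Toint give complexity bounds for approximate high-order criticality, by a trust region method under convex constraints [2] and by regularization for composite problems [3]. Their criticality is measured on a ball whose radius may shrink with the tolerance, so our results do not conflict with theirs. A first-order failure of approximate criticality to pass to the limit, on nonregular sets, is studied in [9]. We know of no earlier result of the present kind for an exact model minimized exactly.

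We now fix the terminology. Let $L(x,y)=f(x)+c(x)^Ty$. A point $x^*$ is a KKT point if

$$0\in\partial F(x^*)=\nabla f(x^*)+\nabla c(x^*)\partial h(c^*),\qquad c^*=c(x^*).$$

A vector $y^*\in\partial h(c^*)$ with $\nabla_xL(x^*,y^*)=0$ is a multiplier. The map $\partial F$ has a closed graph, and the directional derivative of $F$ at $x$ is the support function of $\partial F(x)$. Let the columns of $V$ be an orthonormal basis of the span of $\partial h(c^*)-y^*$.

**Definition 1** ([15]). The function $h$ is *locally linear* at $c^*$ if $h(c)=h(c^*)+\max_{y\in\partial h(c^*)}y^T(c-c^*)$ near $c^*$. A KKT point $x^*$ is *nondegenerate* if $A=V^T\nabla c(x^*)^T$ has full row rank. It satisfies *strict complementarity* if $0\in\operatorname{ri}\partial F(x^*)$.

Polyhedral functions are locally linear everywhere. The critical cone is

$$\mathcal C=\{d\in\mathbb R^n\mid p^Td\le0\ \ \forall p\in\partial F(x^*)\}.$$

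At a nondegenerate point the multiplier is unique, and we put $H=\nabla^2_{xx}L(x^*,y^*)$. If $h$ is also locally linear, the second-order necessary condition is

$$d^THd\ge0\quad\forall d\in\mathcal C. \tag{2}$$

The following notion expresses the failure of second-order optimality without any regularity assumption.

**Definition 2.** A KKT point $x^*$ is a *strict saddle* if there is $\nu>0$ such that $\min_{\|s\|\le\delta}F(x^*+s)\le F(x^*)-\nu\delta^2$ for all small $\delta>0$.

**Example 3.** Let $h=|\cdot|$ and

$$F(x)=x_1^{34}-(x_2+x_1^2)^2+\left|x_1(x_2+x_1^2)\right|.$$

The origin is a strict saddle, since $F(0,x_2)=-x_2^2$. The proof of Theorem 13 shows that the exact trust region method, with the usual radius update, converges to it from an open set of initial points and radii. We have not tried to lower the exponent.

**Assumption**

(A) The function $h$ is finite and convex, and $f$ and $c$ have locally Lipschitz second derivatives. □

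Norms are Euclidean. The letters $C$ and $\varepsilon$ denote positive constants that may change from one occurrence to the next.

## 2 Trust-region method

### 2.1 Quadratic approximation

For a smooth map $g$, let $g_q(x;s)$ be its second-order Taylor polynomial at $x$. The model of [15] is

$$F_q(x;s)=f_q(x;s)+h(c_q(x;s)).$$

By (A), for $x$ and $s$ in bounded sets, $F_q(x;s)$ is Lipschitz in $x$ and

$$|F(x+s)-F_q(x;s)|\le C\|s\|^3. \tag{3}$$

We write $\Delta F(x;s)=F(x+s)-F(x)$ and $\Delta F_q(x;s)=F_q(x;s)-F(x)$. The optimal model decrease is

$$\phi(x,\delta)=-\min_{\|s\|\le\delta}\Delta F_q(x;s).$$

It is continuous in $x$ and nondecreasing in $\delta$.

### 2.2 Algorithm

**Algorithm ETR**

**Step 0.** Choose $\kappa\in(0,1]$, $\eta\in(0,1)$, $0<\gamma_0\le\gamma_1<1$, and a nondecreasing function $\omega:(0,\delta_{\max}]\to(0,\delta_{\max}]$ with $\omega(\delta)\ge\delta$. Choose $x_0$ and $\delta_0\in(0,\delta_{\max}]$, and set $k=0$.

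**Step 1.** If $\phi(x_k,\delta_k)=0$, stop. Otherwise choose $s_k$ with $\|s_k\|\le\delta_k$ and $\Delta F_q(x_k;s_k)\le-\kappa\phi(x_k,\delta_k)$.

**Step 2.** If $\Delta F(x_k;s_k)\le\eta\Delta F_q(x_k;s_k)$, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$ and choose $\delta_{k+1}\in[\delta_k,\omega(\delta_k)]$.

**Step 3.** Otherwise the iteration is *unsuccessful*. Choose $\delta_{k+1}\in[\gamma_0\delta_k,\gamma_1\delta_k]$. Set $x_{k+1}=x_k$, or optionally $x_{k+1}=x_k+s_k$ if $\Delta F(x_k;s_k)\le0$.

**Step 4.** Increase $k$ by one and return to Step 1.

A *run* is any sequence generated in this way.

**Remark 4.** The exact method has $\kappa=1$. The acceptance and radius rules of [15] are covered by $\eta=\frac14$, $\gamma_0=\gamma_1=\frac12$ and $\omega(\delta)=\min\{2\delta,\delta_{\max}\}$. They accept every step with $\Delta F\le0$, and keep the radius if $\frac14\le\Delta F/\Delta F_q<\frac34$. Our negative results hold under either of the following conditions.

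(R1) $\omega(\delta)=\mathrm O(\delta^\alpha)$ as $\delta\to0$, for some $\alpha\in(0,1]$.

(R2) $\omega(\delta)\to0$ as $\delta\to0$, and unsuccessful steps are always rejected.

The usual rules satisfy (R1) with $\alpha=1$.

**Definition 5.** For given parameters of the algorithm, a strict saddle $x^*$ is a *trap* if there is a nonempty open set of pairs $(x_0,\delta_0)$ from which every run is infinite and converges to $x^*$.

**Lemma 6.** *If $\phi(x,\delta)=0$ for some $\delta>0$, then $x$ is a KKT point and is not a strict saddle. At unsuccessful iterations with $x_k$ in a given bounded set, there holds*

$$\phi(x_k,\delta_k)\le C_0\delta_k^3. \tag{4}$$

*Proof.* In the first case (3) gives $F(x+s)\ge F(x)-C\|s\|^3$ for $\|s\|\le\delta$. In the second case

$$(1-\eta)\kappa\phi\le-(1-\eta)\Delta F_q<\Delta F-\Delta F_q\le C\delta_k^3.\qquad\square$$

## 3 Convergence

In this section we derive necessary conditions for convergence to a strict saddle. The first says that the saddle must be approached by points that are almost local minimizers.

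(N) There are points $z_j\to x^*$ with $r_j=\|z_j-x^*\|>0$ such that $z_j$ is a local minimizer of $F(x)+a_j^Tx+b_j\|x-z_j\|^2$, where $a_j=\mathrm O(r_j^2)$ and $b_j=\mathrm O(r_j)$.

**Theorem 7.** *Every bounded infinite run has an accumulation point $x^*$ which is a KKT point, and which satisfies (N) if it is a strict saddle.*

*Proof.* Suppose first that $\bar\delta=\inf\delta_k>0$. Then infinitely many iterations are successful. Since $F(x_k)$ converges, $\phi(x_k,\bar\delta)\to0$ along these iterations. An accumulation point of them satisfies $\phi(x^*,\bar\delta)=0$, and Lemma 6 applies.

Otherwise there is a subsequence of unsuccessful iterations with $\delta_k\to0$ and $x_k\to x^*$. By (3) and (4),

$$F(x)\ge F(x_k)-C_1\delta_k^3\quad\text{for }\|x-x_k\|\le\delta_k. \tag{5}$$

Let $b_k=16C_1\delta_k$, and let $z_k$ minimize $F(x)+b_k\|x-x_k\|^2$ on this ball. Comparison with $x_k$ gives $\|z_k-x_k\|\le\delta_k/4$. Hence $z_k$ is a local minimizer of $F(x)+a_k^Tx+b_k\|x-z_k\|^2$, where $a_k=2b_k(z_k-x_k)=\mathrm O(\delta_k^2)$. In particular $-a_k\in\partial F(z_k)$, so $x^*$ is a KKT point.

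Let $x^*$ be a strict saddle. If $\|x_k-x^*\|\le\delta_k/2$, the ball contains a point at which

$$F\le F(x^*)-\nu\delta_k^2/4\le F(x_k)-\nu\delta_k^2/4.$$

For large $k$ this contradicts (5). Therefore $\|z_k-x^*\|\ge\delta_k/4$, and (N) holds. □

In particular, no run converges to a strict saddle at which $\operatorname{dist}(0,\partial F(x))/\|x-x^*\|^2\to\infty$ as $x\to x^*$. The next condition concerns the radius.

**Theorem 8.** *If a run converges to a strict saddle, then $\delta_k\to0$. If unsuccessful steps are rejected and $\delta_{k+1}\ge\delta_{\min}>0$ after every successful iteration, then no run converges to a strict saddle.*

*Proof.* Let $x_k\to x^*$, a strict saddle. By (3), $\phi(x^*,\delta)\ge\nu\delta^2-C\delta^3$ for small $\delta$. Fix a small $\bar\delta>0$. For large $k$ we have

$$\phi(x_k,\gamma_0\bar\delta)\ge\tfrac12\nu\gamma_0^2\bar\delta^2>C_0\bar\delta^3.$$

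Since $F(x_k)$ converges, only finitely many iterations with $\delta_k\ge\gamma_0\bar\delta$ are successful. By (4), every late iteration with $\delta_k\in[\gamma_0\bar\delta,\bar\delta]$ is successful. Thus the radii eventually avoid this interval. A late radius above $\bar\delta$ would be contracted into it, so $\delta_k<\bar\delta$ eventually.

Under the additional assumptions, $\delta_k\to0$ means that all late iterations are unsuccessful and have $x_k=x^*$. This contradicts (4). □

Resetting the radius in this way is an old device; see Martínez and Santos [10]. Cubic regularization is safe as well, by the argument of Nesterov and Polyak [12]. If $s_k$ minimizes $F_q(x_k;s)+C\|s\|^3$ on the unit ball, with $C$ as in (3), then $F(x_{k+1})\le F(x_k+s)+2C\|s\|^3$ for $\|s\|\le1$. Hence no accumulation point is a strict saddle.

We next consider the following property of $h$.

(S) The function $h$ has a second-order Taylor expansion at every point, and $c\mapsto e^T\nabla^2h(c)e$ is upper semicontinuous for every $e\in\mathbb R^m$.

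**Theorem 9.** *If $h$ satisfies (S), then every bounded infinite run has an accumulation point which is a KKT point and is not a strict saddle.*

*Proof.* The function $F$ has a second-order expansion at every point, with Hessian

$$\mathcal H(x)=\nabla^2_{xx}L(x,\nabla h(c(x)))+\nabla c(x)\nabla^2h(c(x))\nabla c(x)^T.$$

By convexity, $\nabla h$ is continuous and $\nabla^2h$ is positive semidefinite. By (S), $\nabla^2h$ is then locally bounded, and $d^T\mathcal H(x)d$ is upper semicontinuous in $x$ for each $d$.

If (N) holds at a KKT point $x^*$, then $\mathcal H(z_j)\succeq-2b_jI$, and hence $\mathcal H(x^*)\succeq0$. Thus no strict saddle satisfies (N), and Theorem 7 applies. □

Now let $x^*$ be a nondegenerate KKT point, with $h$ locally linear at $c^*$. We normalize $x^*=0$ and $F(0)=0$. Put

$$\ell(x)=L(x,y^*)-L(0,y^*),\qquad g(x)=V^T(c(x)-c^*),\qquad \Phi(x)=x+A^+(g(x)-Ax),$$

where $A^+=A^T(AA^T)^{-1}$. Then $\Phi(0)=0$, $\Phi'(0)=I$ and $A\Phi=g$. Let $B=\partial F(0)$ and $\Sigma(\xi)=\max_{p\in B}p^T\xi$. If $\partial h(c^*)=y^*+VW$, then $B=A^TW$. Local linearity therefore gives, for small $x$ and $s$,

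$$F(x)=\ell(x)+\Sigma(\Phi(x)),\qquad F_q(x;s)=\ell_q(x;s)+\Sigma(\Phi_q(x;s)). \tag{6}$$

Here $\Sigma\ge0$, and $\Sigma$ vanishes exactly on $\mathcal C$. The function $\ell\circ\Phi^{-1}$ has gradient $0$ and Hessian $H$ at the origin.

If $h$ is polyhedral or strict complementarity holds, then $\Sigma(\xi)\ge\varepsilon\operatorname{dist}(\xi,\mathcal C)$. In these cases (6) shows that $x^*$ is a strict saddle exactly when (2) fails. The following condition singles out the saddles that can attract.

(T) There are a face $E$ of $\mathcal C$ and a nonzero $d\in E$ such that

$$H\succeq0\text{ on }\operatorname{span}E,\qquad d^THd=0,\qquad e^THd\ge0\quad\forall e\in\mathcal C.$$

**Theorem 10.** *Let a run converge to a nondegenerate strict saddle $x^*$, with $h$ locally linear at $c^*$. Then strict complementarity fails at $x^*$. If $h$ is polyhedral, then (T) holds.*

*Proof.* Assume that $h$ is polyhedral or that strict complementarity holds. By Theorem 7, (N) holds. By (6), $\xi_j=\Phi(z_j)$ is a local minimizer of $\ell_j+\Sigma$, where the $C^2$ functions $\ell_j$ satisfy

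$$\nabla\ell_j(\xi_j)=H\xi_j+\mathrm o(\|\xi_j\|),\qquad\nabla^2\ell_j(\xi_j)\to H.$$

The face $\partial\Sigma(\xi_j)$ of $B$ contains $-\nabla\ell_j(\xi_j)$, which tends to $0$. Hence this face contains $0$ for large $j$. Indeed, in the polyhedral case $B$ has finitely many faces. Under strict complementarity the face meets $\operatorname{ri}B$ and so equals $B$.

It follows that $\Sigma(\xi_j)=0$. Thus $\xi_j\in\mathcal C$, and $\xi_j$ is a local minimizer of $\ell_j$ on the polyhedral cone $\mathcal C$. Passing to a subsequence, we may assume that $\xi_j\in\operatorname{ri}E$ for a fixed face $E$, and that $\xi_j/\|\xi_j\|\to d\in E$. The optimality conditions are

$$\nabla^2\ell_j(\xi_j)\succeq0\text{ on }\operatorname{span}E,\qquad \xi_j^T\nabla\ell_j(\xi_j)=0,\qquad e^T\nabla\ell_j(\xi_j)\ge0\quad\forall e\in\mathcal C.$$

Normalizing and taking limits gives (T).

Under strict complementarity $\mathcal C$ is a subspace, so $E=\mathcal C$ and (2) holds. This is impossible at a strict saddle. □

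Every face of $\mathcal C$ contains the tangent space $\ker A$. Thus, for polyhedral $h$, the matrix $H$ is positive semidefinite on the tangent space at every nondegenerate limit, with or without strict complementarity. The last two relations in (T) say that $y^*$ is a critical multiplier in the sense of [8].

## 4 Attraction by a saddle point

In this section we prove the converse results. All the traps come from one construction.

### 4.1 Valleys

Let $F_0=f_0+h\circ c$, where $f_0$ and $c$ are $C^\infty$. Let $(t,v)\in\mathbb R\times\mathbb R^{n-1}$ be $C^\infty$ local coordinates centered at the origin. We write $P(t,v)$ for $F_0$ in these coordinates, and $\zeta(t)$ for the point with coordinates $(t,0)$. Models and trust regions always refer to the original variable $x$.

**Definition 11.** The function $F_0$ has a *valley of order* $K\ge2$ if the following hold for all small $t>0$, all $\|v\|\le t^K$ and all $0<\delta\le t^K$.

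(V1) $P(t,0)=0$ and $P(t,v)\ge t^2\|v\|^2$.

(V2) $P(t,\lambda v)\le\frac{1+\lambda}2P(t,v)$ for $0\le\lambda\le1$.

(V3) $\min_{\|s\|\le\delta}(F_0)_q(\zeta(t);s)\le-\delta^5$.

Thus the floor $\zeta$ consists of local minimizers at which the model predicts a decrease. To verify (V2) we shall use the identity

$$\tfrac{1+\lambda}2(P_1+P_2)-(\lambda P_1+\lambda^2P_2)=\tfrac{1-\lambda}2\bigl(P_1+(1+2\lambda)P_2\bigr). \tag{7}$$

Its right-hand side is nonnegative when $P_1+P_2\ge0$ and $P_1+3P_2\ge0$.

We tilt the floor towards the origin by adding a term $\mu(t)^N$.

* Under (R1), let $\mu(t)=t$ and take an integer $N>2+10(K+1)/\alpha$.
* Under (R2), let $N=33$. Take a decreasing sequence $\varepsilon_j\in(0,1]$ with $\omega(\varepsilon_j)\le j^{-K-2}$, and put
$$\mu(t)=\sum_{j\ge1,\ 1/j<t}2^{-j}\varepsilon_j\exp\left(-\frac1{t-1/j}\right).$$
Then $\omega(\mu(t))\le t^{K+2}$ for $t>0$.

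In both cases $N\ge33$, $\mu$ is $C^\infty$, $\mu(0)=0$, and $0<\mu'(t)\le1$ for $t>0$. Moreover, for every constant $C$,

$$\omega\bigl(C\mu(t)^{(N-2)/10}\bigr)=\mathrm o(t^{K+1})\quad\text{as }t\downarrow0. \tag{8}$$

**Lemma 12.** *Let $F_0$ have a valley of order $K$, and let (R1) or (R2) hold. Put $f=f_0+\mu(t)^N$. Then there is a nonempty open set of pairs $(x_0,\delta_0)$ from which every run for $F=f+h\circ c$ is infinite and converges to the origin.*

*Proof.* Fix a small $\bar t>0$. The constants below are independent of $\bar t$ and of the run, and $\mathrm o(1)$ tends to zero uniformly as $\bar t\to0$. Write $\mu=\mu(t)$, and define the relative height

$$\rho=P(t,v)/\mu^N=F(x)/\mu^N-1.$$

We shall show that the inequalities

$$0<t<\bar t,\qquad\|v\|<t^K,\qquad\delta<t^{K+1},\qquad\rho<1 \tag{9}$$

hold at all iterations, provided that they hold initially together with $\rho_0<\frac12$ and $F(x_0)<\mu(\bar t)^N$. These initial conditions define a nonempty open set.

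Assume that (9) holds up to the current iteration, and mark the next values by $+$. From (V1), $\mu\le t$, (8) and $\omega(\delta)\ge\delta$, we have

$$\|v\|\le\mu^{N/2-1}=\mathrm o(t^{K+1}). \tag{10}$$

*(a) Position.* A step changes $t$ and $v$ by $\mathrm O(t^{K+1})$. Hence $t^+=(1+\mathrm o(1))t$ and $\|v^+\|<(t^+)^K$. By (V1),

$$0<\mu(t^+)^N\le F(x^+)\le F(x_0)<\mu(\bar t)^N,$$

so $t^+<\bar t$.

*(b) Radius.* After an unsuccessful iteration, $\delta^+\le\gamma_1\delta<(t^+)^{K+1}$.

The Taylor model of the term $\mu(t)^N$ is $\mathrm O(\mu^{N-2})$. Hence (V3), (10) and the Lipschitz dependence of the model on $x$ give

$$\phi(x,\delta)\ge\delta^5-C\mu^{N/2-1}.$$

At a successful iteration we also have $\eta\kappa\phi(x,\delta)\le F(x)-F(x^+)\le2\mu^N$. Therefore

$$\delta\le C\mu^{(N-2)/10}, \tag{11}$$

and (8) gives $\delta^+<(t^+)^{K+1}$.

*(c) Height.* Every accepted step has $\delta\le\mu^3$. This follows from (9) under (R1) and from (11) under (R2). Since $\mu^+=\mu+\mathrm O(\delta)$, an accepted step satisfies

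$$\rho^+\le\rho+\Delta F/\mu^N+C\delta/\mu. \tag{12}$$

Thus a single iteration raises $\rho$ by at most $\mathrm o(1)$. The same is true of any string of consecutive unsuccessful iterations. Under (R2) such a string does not move the iterate, and under (R1) the quotient $\delta/\mu$ decreases geometrically along it.

Suppose now that $\rho\ge\frac12$, so that $v\ne0$. The point with coordinates $(t,\lambda v)$ lies in the trust region if $1-\lambda=\min\{1,\varepsilon\delta/\|v\|\}$. By (V2), moving to it lowers $F$ by at least $\frac12(1-\lambda)P$. By (3), the model error at this point is at most $C(1-\lambda)\|v\|^3$. Since $\|v\|^3\le\|v\|P/t^2=\mathrm o(1)P$, we obtain from (10)

$$\phi(x,\delta)\ge\varepsilon\mu^N\vartheta,\qquad\vartheta=\min\{1,\delta\mu^{1-N/2}\}. \tag{13}$$

This has two consequences at an iteration with $\rho\ge\frac12$.

* If the iteration is successful, then $\rho^+\le\rho-\varepsilon\vartheta$. This follows from (12) and (13), because $\delta/\mu=\mathrm o(1)\vartheta$.
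* If the iteration is unsuccessful, then (4) and (13) give $\delta^3\ge\varepsilon\mu^N$ or $\delta^2\ge\varepsilon\mu^{N/2+1}$. In either case $\delta\ge\varepsilon\mu^{N/3}$. Since $\delta^+\ge\gamma_0\delta$, we have $\vartheta^+=1$.

Consider the last iteration so far that started with $\rho<\frac12$. It ended with $\rho\le\frac12+\mathrm o(1)$. Divide the subsequent iterations into blocks, each consisting of a possibly empty unsuccessful string followed by one success. One unsuccessful string may be left at the end.

A block with an empty string lowers $\rho$. In any other block the string raises $\rho$ by at most $\mathrm o(1)$, and the success lowers it by a fixed positive amount. The final string raises it by at most $\mathrm o(1)$. Consequently $\rho^+\le\frac12+\mathrm o(1)<1$, and (9) is proved.

*(d) Convergence.* The set $\{0<t\le\bar t,\ \|v\|\le\mu^{N/2-1}\}$ contains no KKT point. If $v\ne0$, then (V1) and (V2) give a descent direction. If $v=0$, the floor gives one because $\mu'>0$.

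By Lemma 6 the run is infinite, and by Theorem 7 the origin is an accumulation point. Hence $F(x_k)\downarrow0$. Since $\mu(t_k)^N\le F(x_k)$, we have $t_k\to0$, and (10) gives $x_k\to0$. □

### 4.2 The outer function and the radius rule

We use the following facts about semialgebraic sets and functions [1].

* A semialgebraic function is analytic on an open semialgebraic set whose complement has measure zero.
* A semialgebraic function of $t>0$ has a limit, possibly infinite, as $t\downarrow0$. Its absolute value is bounded near $0$ by a power of $1/t$.
* If $p$ is in the closure of a semialgebraic set $X$, there is an analytic semialgebraic curve, defined near $t=0$, that passes through $p$ at $t=0$ and lies in $X$ for $t>0$ (curve selection).

**Theorem 13.** *Let (R1) or (R2) hold. Suppose that the convex function $h$ is not differentiable, or that it is semialgebraic and violates (S). Then there are $C^\infty$ functions $f$ and $c$ on $\mathbb R^2$ for which the origin is a trap. Under (R1) they depend only on $h$ and $\alpha$ and are analytic near the origin; if in addition $h$ is not differentiable, they are polynomials.*

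*Proof.* We use the coordinates $t=x_1$ and $v=x_2+Mx_1^2$. We construct $F_0$ with a valley, such that the origin is a KKT point and $F_0$ decreases quadratically along the half-line $t=0$, $v\ge0$. Adding $\mu(t)^N$ preserves the last two properties, so Lemma 12 then proves the theorem.

*Case 1: $h$ is not differentiable.* Choose $c^*$, $y$ and $e\ne0$ with $y\pm e\in\partial h(c^*)$. Let $M=1$ and

$$c=c^*+tv\,e,\qquad f_0=-h(c^*)-tv\,y^Te-v^2.$$

Both functions have zero derivative at the origin, and $P(0,v)=-v^2$. We have $P=D-v^2$, where

$$D=h(c^*+tv\,e)-h(c^*)-tv\,y^Te\ge\|e\|^2|tv|.$$

The function $D$ is convex in $v$ and vanishes at $v=0$, so $P(t,\lambda v)\le\lambda D-\lambda^2v^2$. Hence (V1) holds with $K=2$, and (V2) follows from (7).

At $\zeta(t)$ take the step $s=(\tau,u-2t\tau)$. The Taylor models of $tv$ and $v^2$ have the values $t(u+\tau^2)+\tau u$ and $u^2$. Choose $\tau=\delta/2$ and $u=-t\tau^2/(t+\tau)$. Then the first value is zero, $\|s\|\le\delta$, and

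$$(F_0)_q(\zeta(t);s)=-u^2\le-\delta^4/64.$$

This gives (V3).

*Case 2: $h$ is differentiable and semialgebraic.* By convexity $h$ is $C^1$. Let $U$ be an open semialgebraic set of full measure on which $h$ is analytic. Define, with values in $[0,\infty]$,

$$q(c;e)=\lim_{\tau\downarrow0}\frac{h(c+\tau e)-h(c)-\tau\nabla h(c)^Te}{\tau^2/2},\qquad\bar q(c;e)=\limsup_{U\ni c'\to c}e^T\nabla^2h(c')e.$$

We claim that there are $c^*$ and $e$ such that

$$\bar q(c^*;e)=\infty\quad\text{or}\quad q(c^*;e)<\bar q(c^*;e)<\infty. \tag{14}$$

Suppose not. Then $\bar q$ is finite and $\bar q\le q$ everywhere. Fix $c$ and omit it from the notation. Almost every line with direction $e$ lies in $U$ except for finitely many points. Integrating along these lines and using continuity, we get

$$h(c'+\tau e)+h(c'-\tau e)-2h(c')\le(\bar q(e)+\mathrm o(1))\tau^2\quad\text{as }(c',\tau)\to(c,0).$$

Taking $c'=c$ gives $q(e)+q(-e)\le2\bar q(e)$. Since $\bar q$ is even, $q=\bar q$. Taking $c'=c+\tau a$ now gives

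$$q(a+e)+q(a-e)\le2q(a)+2q(e).$$

Replacing $(a,e)$ by $(a+e,a-e)$ gives the reverse inequality. So the finite convex function $q$ satisfies the parallelogram law, and is a quadratic form. The difference quotients defining $q$ are convex in $e$, and hence converge locally uniformly. Thus $h$ has a second-order expansion at $c$. Since $\bar q(\cdot\,;e)$ is upper semicontinuous, (S) holds. This contradiction proves the claim.

Fix $c^*$ and $e$ as in (14), and abbreviate the two numbers to $q$ and $\bar q$. Apply curve selection to the set

$$\left\{\left(c,\ h(c),\ \nabla h(c),\ (1+e^T\nabla^2h(c)e)^{-1}\right)\ \middle|\ c\in U\right\}.$$

We obtain analytic semialgebraic functions $\beta(t)$, $\pi(t)$ and $y(t)$ with $\beta(0)=c^*$ and $\beta(t)\in U$ for $t>0$, such that $\pi=h(\beta)$ and $y=\nabla h(\beta)$ for $t\ge0$, and

$$a(t):=e^T\nabla^2h(\beta(t))e\to\bar q\quad\text{as }t\downarrow0.$$

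If $\bar q<\infty$, put $w(t)=1$ and choose $b$ with $q<2b<\bar q$. If $\bar q=\infty$, then $(1+a(t))^{-1}=\mathrm O(t)$. After replacing $t$ by $t^3$ we have $t^2a(t)\to\infty$, and we put $w(t)=t$ and $b=1$. In both cases $b>0$, and $w^2a-2b\ge\varepsilon$ for small $t>0$.

Near the origin define

$$c=\beta(t)+w(t)v\,e,\qquad f_0=-\pi(t)-w(t)v\,y(t)^Te-bv^2,$$

and extend these functions smoothly to $\mathbb R^2$. Since $\pi'=y^T\beta'$, the origin is a KKT point with multiplier $y(0)$. As $v\downarrow0$, the quotient $P(0,v)/v^2$ tends to $q/2-b<0$ if $\bar q<\infty$, and to $-1$ otherwise.

There is an integer $K\ge2$ such that, for small $t>0$, the ball of radius $t^{K-1}$ about $\beta(t)$ lies in $U$, and the second and third derivatives of $h$ on it are bounded by $t^{1-K}$. For $|v|\le t^K$ we therefore have

$$P(t,0)=\partial_vP(t,0)=0,\qquad\partial_v^2P(t,v)=w^2a-2b+\mathrm O(t)\ge\varepsilon.$$

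This gives (V1) and (V2).

For (V3), take $s=\zeta(t+\tau)-\zeta(t)$ with $|\tau|\le t^K$. This step changes $(t,v)$ by $(\tau,0)$, and the part of this change that is linear in $s$ is $(\tau,-M\tau^2)$. Hence the Taylor model in $x$ of any smooth function $G(t,v)$ has the value

$$G+G_t\tau+\tfrac12G_{tt}\tau^2-MG_{tv}\tau^3+\tfrac12M^2G_{vv}\tau^4.$$

Applied to $c$ and $f_0$, this gives $c_q=\beta(t+\tau)+r$ and

$$\begin{aligned}
r&=-\left(\tfrac16\beta'''+Mw'e\right)\tau^3-\tfrac1{24}\beta''''\tau^4+\mathrm O(|\tau|^5),\\
(f_0)_q&=-\pi(t+\tau)+\left(\tfrac16\pi'''+M(w\,y^Te)'\right)\tau^3+\left(\tfrac1{24}\pi''''-bM^2\right)\tau^4+\mathrm O(|\tau|^5).
\end{aligned}$$

Also $h(c_q)=\pi(t+\tau)+y(t+\tau)^Tr+\mathrm O(t^{1-K}\tau^6)$. Adding, we obtain

$$(F_0)_q(\zeta(t);s)=\theta_3\tau^3+(\theta_4-bM^2)\tau^4+\mathrm O(|\tau|^5),$$

where $\theta_3$ and $\theta_4$ do not depend on $\tau$, and $|\theta_4|\le C(1+M)$ with $C$ independent of $M$ and $t$. Fix $M$ so large that $\theta_4-bM^2\le-1$. Take $|\tau|=\delta/2$ with $\theta_3\tau^3\le0$. For small $t$ we have $\|s\|\le\delta$, and the model value is at most $-\delta^4/32$. This proves (V3). □

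Combining Theorems 8, 9 and 13 gives two characterizations.

**Corollary 14.** *Call the algorithm safe for $h$ if, for all $n$ and all $C^\infty$ functions $f$ and $c$, no run converges to a strict saddle.*

*(i) Let $h$ be convex and semialgebraic, and let (R1) or (R2) hold. Then the algorithm is safe for $h$ if and only if $h$ satisfies (S).*

*(ii) Let $h$ be convex and not differentiable. Suppose that unsuccessful steps are rejected, and that $\delta_{k+1}=\omega(\delta_k)$ after each success. Then the algorithm is safe for $h$ if and only if $\inf\omega>0$.*

### 4.3 Nondegenerate saddle points

We now show that Theorem 10 is the best possible statement in terms of derivatives up to second order. A *completion* of $(f,c)$ at $x^*$ is a pair $(\hat f,\hat c)$ that satisfies (A) and has the same values, first derivatives and second derivatives at $x^*$.

**Theorem 15.** *Let $h$ be polyhedral, let $x^*$ be a nondegenerate strict saddle, and let (R1) or (R2) hold. The following are equivalent.*

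*(i) For some completion, some run converges to $x^*$.*

*(ii) Condition (T) holds.*

*(iii) For some $C^\infty$ completion, $x^*$ is a trap.*

*Under (R1), the completion in (iii) can be taken to be polynomial.*

*Proof.* Nondegeneracy, (2) and (T) are the same for all completions. Thus Theorem 10 shows that (i) implies (ii). Clearly (iii) implies (i). We assume (T) with $\|d\|=1$ and prove (iii), using the notation of (6).

Let $B_d=\{p\in B\mid p^Td=0\}$, let $\Sigma_d$ be its support function, and let $S=B_d^\perp$. Since $B$ is a polytope containing $0$ and $d\in\mathcal C$,

$$\Sigma(td+v)=\Sigma_d(v)\ge0\quad\text{for }\|v\|\le\varepsilon t.$$

For small $v\in S$ it follows that $d\pm v\in\mathcal C$, and hence $d\pm v\in E$. Thus $S\subset\operatorname{span}E$, so $H\succeq0$ on $S$. Consequently

$$v^THv\ge-C\|v\|\operatorname{dist}(v,S)\quad\forall v\in\mathbb R^n. \tag{15}$$

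Since (2) fails, $S\ne\mathbb R^n$ and $B_d\ne\{0\}$. Choose a nonzero $\bar p\in\operatorname{ri}B_d$. By (T), the vector $-Hd$ lies in the polar of $\mathcal C$, which is the cone generated by $B$. It is orthogonal to $d$, so it lies in the cone generated by $B_d$. Therefore

$$\Sigma_d(v)-\bar p^Tv\ge\varepsilon\operatorname{dist}(v,S),\qquad d^THv\ge-C\Sigma_d(v). \tag{16}$$

Write $\xi=td+v$ with $v\perp d$, and define

$$G(\xi)=\tfrac12\xi^TH\xi+t^2\left(\|v\|^2-\bar p^Tv\right),\qquad\Psi(x)=\Phi_q(0;x)+M(d^Tx)^3u.$$

Here $u=Hd$ if $Hd\ne0$, and $u=\bar p$ otherwise. The number $M\in\{0,1\}$ is chosen below. Put

$$\hat c(x)=c_q(0;x)+M(d^Tx)^3VAu,\qquad f_0=G\circ\Psi+L(0,y^*)-y^{*T}\hat c.$$

This is a polynomial completion with $V^T(\hat c-c^*)=A\Psi$. As in (6), for small $x$ and $s$,

$$F_0=G\circ\Psi+\Sigma\circ\Psi,\qquad(F_0)_q=(G\circ\Psi)_q+\Sigma(\Psi_q).$$

We show that $F_0$ has a valley of order $3$ in the coordinates $(t,v)$ given by $\Psi(x)=td+v$.

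For $\|v\|\le t^3$ we have $P=P_1+P_2$, where (15) and (16) give

$$\begin{aligned}
P_1&=\Sigma_d(v)+t\,d^THv-t^2\bar p^Tv\ \ge\ \varepsilon t^2\operatorname{dist}(v,S),\\
P_2&=\tfrac12v^THv+t^2\|v\|^2\ \ge\ t^2\|v\|^2-Ct^3\operatorname{dist}(v,S).
\end{aligned} \tag{17}$$

For small $t$, both $P_1+P_2$ and $P_1+3P_2$ are at least $t^2\|v\|^2$. This gives (V1). Since $P_1$ and $P_2$ are positively homogeneous in $v$ of degrees one and two, (7) gives (V2).

Let $x=\zeta(t)=\Psi^{-1}(td)$ and $|\tau|\le t^3$. By the implicit function theorem, the equation $\Psi_q(x;s)=(t+\tau)d$ has a solution $s=\tau\zeta'(t)+\mathrm O(\tau^2)$. For this step $\Sigma(\Psi_q)=0$, and

$$\Psi'(x)s=\tau d-\tfrac12\tau^2k(t)+\mathrm O(|\tau|^3),\qquad k(t)=\Psi''(\zeta(t))[\zeta'(t),\zeta'(t)].$$

The function $G$ vanishes on the line $\mathbb Rd$, and $\nabla G(td)=tHd-t^2\bar p$. Hence $\nabla^2G(td)d=Hd-2t\bar p$. The chain rule gives

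$$\begin{aligned}
(F_0)_q(x;s)&=G(td)+\tau\nabla G(td)^Td+\tfrac12(\Psi'(x)s)^T\nabla^2G(td)\Psi'(x)s\\
&=-\tfrac12\theta(t)\tau^3+\mathrm O(\tau^4),
\end{aligned}$$

where $\theta(t)=(Hd-2t\bar p)^Tk(t)$.

We have $k(t)=k_0+t(k_1+6Mu)+\mathrm O(t^2)$, with $k_0$ and $k_1$ independent of $M$. If $Hd\ne0$, the coefficient of $t$ in $\theta$ is affine in $M$ with slope $6\|Hd\|^2$. If $Hd=0$, the coefficient of $t^2$ is affine in $M$ with slope $-12\|\bar p\|^2$. So for $M=0$ or $M=1$ we have $|\theta(t)|\ge\varepsilon t^2$ for small $t>0$.

Given $\delta\le t^3$, choose $|\tau|=\delta/2$ with $\theta(t)\tau>0$. Then $\|s\|\le\delta$, and

$$(F_0)_q(x;s)\le-\varepsilon t^2\delta^3+C\delta^4\le-\delta^5.$$

This proves (V3). Lemma 12 now gives (iii) with $\hat f=f_0+\mu(d^T\Psi)^N$, which is a polynomial under (R1). □

The completion above may bend the map $c$. The next result shows that a saddle limit is also possible when $c$ stays affine, as in $l_1$-regularization.

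**Proposition 16.** *Let $h$ be polyhedral, let $c$ be affine, and let $x^*$ be a nondegenerate strict saddle that satisfies (T). Then there is a $C^\infty$ completion $(\hat f,c)$ for which a run with $\kappa=1$ and the acceptance and radius rules of [15] converges to $x^*$.*

*Proof.* Use the construction above with $M=0$, so that $\Psi$ is the identity. Take a small $t_0>0$ and $\delta_0=t_0^3/4$, and let $t_{k+1}=t_k-\delta_k$. Put $\delta_{k+1}=\delta_k$ if $\delta_k\le t_{k+1}^3/2$, and $\delta_{k+1}=\delta_k/2$ otherwise. Then $t_k^3/4\le\delta_k\le t_k^3/2$ and $t_k\downarrow0$.

Fix two positive $C^\infty$ functions on $[0,1]$ that equal $1$ near the endpoints and have means $\frac12$ and $\frac18$. On $[t_{k+1},t_k]$, let $w$ be the first of them if the radius is kept and the second if it is halved, with the argument rescaled to this interval. Let $w=1$ for $t\ge t_0$. Define $\psi(t)=0$ for $t\le0$ and $\psi'(t)=\exp(-1/t)w(t)$ for $t>0$. Each derivative of $w$ is bounded near $0$ by a power of $1/t$. Hence $\psi$ is $C^\infty$ and all its derivatives vanish at $0$. Put $\hat f=f_0+\psi(t)$.

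At $x=td$, the model of $F_0$ at $s=\tau d+v$ equals

$$\Sigma_d(v)+(t+\tau)d^THv-(t^2+2t\tau)\bar p^Tv+\tfrac12v^THv+t^2\|v\|^2.$$

As in (17), for $\|s\|\le t^3$ this is at least $t^2\|v\|^2$, and it vanishes when $v=0$. Also $\psi''(t_k)\delta_k=\mathrm O(t_k)\psi'(t_k)$. So the exact step at $t_kd$ is $-\delta_kd$. Its ratio $\Delta F/\Delta F_q$ is $\frac12+\mathrm O(t_k)$ or $\frac18+\mathrm O(t_k)$, according to the choice of $w$. The rules described in Remark 4 therefore generate the sequence $(t_kd,\delta_k)$. □

**Remark 17.** By Theorem 10, the three conditions of Definition 1 together exclude a saddle limit. No two of them do so.

* In Example 3 only nondegeneracy fails.
* For $h(c)=\max\{c,0\}^2$ we have $q(0;-1)=0<2=\bar q(0;-1)$. Theorem 13 gives a trap at which only local linearity fails.
* For $h(c)=\max\{c,0\}$, $c=-x_2$ and $f=x_1x_2-x_2^2$, the origin is a strict saddle with $\mathcal C=\{d\mid d_2\ge0\}$. Condition (T) holds with $d=(1,0)$ and $E=\mathbb Rd$. Theorem 15 gives a trap at which only strict complementarity fails.

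## 5 Conclusion

Exact minimization of the second-order composite model does not prevent a trust region method from converging to a strict saddle. With the usual radius updates this happens on an open set of initial data, on a suitable problem, for every nondifferentiable convex outer function. Among semialgebraic outer functions, exactly those satisfying (S) are exempt. For polyhedral outer functions, (T) describes exactly the second-order data of the nondegenerate saddles that can attract the method. Rejecting unsuccessful steps and resetting the radius after each success removes the difficulty.

We have not characterized the degenerate saddles that can attract the method, nor the safe differentiable outer functions outside the semialgebraic class.
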